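\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\XX{\mathbb X}
\def\BB{\mathbb B}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\kk{\mathbf k}
\def\bS{\mathbf S}
\def\C{\mathcal C}
\def\G{\mathcal G}
\def\dist{\mathsf{dist}}
\def\supp{\mathsf{supp}}

\title{A short proof of the cautious active clustering theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cloninger and Mhaskar showed that the support of an unknown probability measure, and the clusters within it, can be recovered from a random sample by thresholding a sum of squared Hermite kernels. We give a short, self-contained proof of their theorems. We count the sample points in the cells of one partition, and do not compare the sum with its expectation. This makes weighted polynomial inequalities and uniform concentration theorems unnecessary. Both kernel bounds that we need are derived from one integral formula, so that Mehler's identity is the only fact quoted about Hermite functions. The proof also reduces the sample size from order $n^{2\alpha}\log n$ to order $n^{\alpha}\log n$, treats all thresholds at once, and removes a hypothesis from the theorem on the $F$-score.
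\end{abstract}

\section{Introduction}

The aim of this paper is to simplify the theory behind the clustering method of Cloninger and Mhaskar \cite{CM}. We recall their result in Section~\ref{sec:problem} and explain the idea of our proof in Section~\ref{sec:idea}. Earlier work is discussed in Section~\ref{sec:prior}, and Section~\ref{sec:outline} is a guide to the remaining sections.

\subsection{Support estimation for active learning}\label{sec:problem}

Suppose that $\x_1,\dots,\x_M$ are drawn independently from an unknown probability measure $\mu^*$ on $\RR^q$, and that class labels can be obtained only at a cost. If the unlabeled sample reveals the pieces of the support that carry the different classes, then one label per piece is enough. To find these pieces, Cloninger and Mhaskar form the sum
\begin{equation}\label{eq:sum}
\sum_{j=1}^M\Phi_n(\x,\x_j)^2,
\end{equation}
where $\Phi_n$ is a Hermite kernel concentrated at scale $1/n$. They retain the points $\x$ at which this sum is at least $\Theta$ times its largest value on the sample.

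Their main theorem applies when small balls of radius $r$ centered on the support have measure comparable to $r^\alpha$. It says that, with high probability, the retained set contains the support and lies within distance $O(1/n)$ of it. Two companion theorems say that this set splits into the correct clusters, and that the $F$-score of these clusters tends to $1$.

\subsection{Motivation for our approach}\label{sec:idea}

The proof in \cite[Section~6]{CM} first establishes the support and cluster theorems for the integral $\int\Phi_n(\x,\y)^2d\mu^*(\y)$. It then shows that \eqref{eq:sum}, divided by $M$, is uniformly close to this integral. That step uses the Mhaskar--Rakhmanov--Saff identity, a Bernstein inequality for weighted polynomials, a norming set, and a concentration theorem from \cite{MCC}. A second probabilistic argument handles the maximum over the sample. Finally, the empirical level set is enclosed between two level sets of the integral. The kernel bounds are quoted from \cite{ChM}, where they rest on a Tauberian theorem, estimates for Christoffel functions, and the Bernstein inequality.

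Our starting point is that the theorem needs bounds on \eqref{eq:sum} only up to constant factors. Since the summands are nonnegative, such bounds follow from rough counts of sample points in balls. We cut the support into cells of diameter less than $1/n$, and ask that each cell receive between half and twice its expected number of points. On this one event, a single integration bounds \eqref{eq:sum} at every $\x$, and the support theorem follows. No regularity of the kernel is used in this argument. The companion theorems are then consequences of the support theorem, and their proofs do not involve the kernel.

As for the kernel, we write it as an average of Mehler kernels with a complex parameter. Taking absolute values gives its decay away from the diagonal, and passing to the limit gives its positivity near the diagonal.

\subsection{Relation to prior work}\label{sec:prior}

The estimator, the definitions in Section~\ref{sec:notation}, and the original forms of our three theorems are due to Cloninger and Mhaskar \cite{CM}. Theirs is the only proof for the Hermite kernel that we know, and it is the proof with which we have compared ours step by step. The closest later work is that of Mhaskar and O'Dowd \cite{MO}; see also \cite{MOT,OD}. It treats a different estimator, built from a trigonometric kernel on a compact metric space. For the trigonometric kernel, the sample size $n^\alpha\log n$ is already stated in \cite[Theorem~1]{MOT}. Our argument applies to that kernel as well (Remark~\ref{rem:other}).

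Our tools are classical. Support estimation by thresholding a kernel estimator was studied by Cuevas and Fraiman \cite{CF}. Maximal separated sets combined with a union bound are standard in the study of random coverings, as in Reznikov and Saff \cite{RS}. Empirical masses of balls underlie the cluster tree analysis of Chaudhuri and Dasgupta \cite{CD}. The kernel bounds themselves are known \cite{PX,ChM}. Writing a smooth multiplier as a Fourier integral of heat kernels at complex times is a familiar device in the theory of spectral multipliers; see, for example, \cite{DOS}. What we contribute is the short route from these tools to the theorems of \cite{CM}.

\subsection{Outline}\label{sec:outline}

Section~\ref{sec:notation} contains the definitions. In Section~\ref{sec:main} we state the theorems and compare them with those of \cite{CM}. All proofs are in Section~\ref{sec:proofs}.

\section{Notation and definitions}\label{sec:notation}

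Fix an integer $q\ge1$, and let $|\cdot|_p$ be the $\ell^p$ norm on $\RR^q$. Distances and diameters refer to $|\cdot|_\infty$. For a point or a set $A$, we write $\BB(A,r)=\{\x\in\RR^q:\dist(\x,A)\le r\}$.

\subsection{Measures}

Throughout, $\mu^*$ is a Borel probability measure on $\RR^q$, and $\XX=\supp(\mu^*)$.

\begin{definition}
(a) We call $\mu^*$ \textbf{detectable} if $\XX$ is compact and there are $\alpha\ge0$ and $C_1,C_2,r_0>0$ such that
\begin{align}
\mu^*(\BB(\x,r))&\le C_2r^\alpha, &&\x\in\RR^q,\ r>0,\label{eq:upper}\\
\mu^*(\BB(\x,r))&\ge C_1r^\alpha, &&\x\in\XX,\ 0<r\le r_0.\label{eq:lower}
\end{align}
(b) A detectable measure has a \textbf{fine structure} if, for each $\eta$ in some interval $(0,\eta_0]$, the set $\XX$ is partitioned into nonempty Borel sets $\bS_{1,\eta},\dots,\bS_{K_\eta,\eta}$ and a possibly empty remainder $\bS_{K_\eta+1,\eta}$, in such a way that
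\begin{equation}\label{eq:fine}
\dist(\bS_{k,\eta},\bS_{j,\eta})\ge2\eta\quad(1\le k<j\le K_\eta),
\qquad \lim_{\eta\downarrow0}\mu^*(\bS_{K_\eta+1,\eta})=0.
\end{equation}
\end{definition}

\noindent\textbf{Constant convention.}
\emph{We fix a real number $S>\alpha$. The letter $c$ stands for a positive constant that may change at each occurrence; all other constants keep their values. Constants may depend on $q$, $\mu^*$, $S$ and the filter $H$ below, but not on $n$, $M$, $\Theta$ or $\eta$.}

\subsection{$F$-score}

Disjoint Borel sets $U_1,\dots,U_N$ of positive measure are scored against the partition at level $\eta$ by
\begin{equation}\label{eq:fscore}
F_\eta(U_j)=\max_{1\le k\le K_\eta}\frac{2\mu^*(U_j\cap\bS_{k,\eta})}{\mu^*(U_j)+\mu^*(\bS_{k,\eta})},
\qquad
\mathcal F_\eta\big(\{U_j\}_{j=1}^N\big)=\frac{\sum_j\mu^*(U_j)F_\eta(U_j)}{\mu^*\big(\bigcup_jU_j\big)}.
\end{equation}
Both quantities lie in $[0,1]$.

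\subsection{Localized kernel}

Let $h_k$ be the orthonormal polynomials for the weight $e^{-x^2}$ on $\RR$. Put $\psi_k(x)=h_k(x)e^{-x^2/2}$, and $\psi_\kk(\x)=\prod_{i=1}^q\psi_{k_i}(x_i)$ for $\kk\in\ZZ_+^q$. Fix a $C^\infty$ function $H:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For real $n>0$, set
\begin{equation}\label{eq:kernel}
\Phi_n(\x,\y)=\sum_{\kk\in\ZZ_+^q}H\Big(\frac{\sqrt{|\kk|_1}}{n}\Big)\psi_\kk(\x)\psi_\kk(\y),
\qquad \Psi_n(\x,\y)=n^{-2q}\Phi_n(\x,\y)^2.
\end{equation}
The support estimator associated with a sample $\C=\{\x_1,\dots,\x_M\}$ and a threshold $\Theta>0$ is
\begin{equation}\label{eq:G}
\G_n(\Theta,\C)=\Big\{\x\in\RR^q:\ \sum_{j=1}^M\Phi_n(\x,\x_j)^2\ge\Theta\max_{1\le k\le M}\sum_{j=1}^M\Phi_n(\x_k,\x_j)^2\Big\}.
\end{equation}

\section{Main theorems}\label{sec:main}

The three theorems below correspond to Theorems~3.1--3.3 of \cite{CM}. The first one locates the support.

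\begin{theorem}\label{thm:support}
Let $\mu^*$ be detectable and $S>\alpha$. There are $C_3,C_4>0$ and $C^*\in(0,1]$ with the following property. Let $n\ge C_3$ and $M\ge C_4n^\alpha\log n$, and let $\C$ consist of $M$ independent samples from $\mu^*$. Then there is an event $E_{n,M}$ of probability at least $1-c(nM)^{-2}$ on which, for every $\Theta\in(0,C^*]$,
\begin{equation}\label{eq:support}
\XX\subseteq\G_n(\Theta,\C)\subseteq\BB(\XX,\varepsilon),
\qquad\text{where}\quad \varepsilon=\frac{1}{n\,(C^*\Theta)^{1/(S-\alpha)}}.
\end{equation}
\end{theorem}

The second theorem separates the clusters.

\begin{theorem}\label{thm:clusters}
In the setting of Theorem~\ref{thm:support}, suppose that $\mu^*$ has a fine structure, that $0<\Theta\le C^*$ and $0<\eta\le\eta_0$, and that
\begin{equation}\label{eq:cond}
4\varepsilon\le\eta,\qquad n^\alpha\mu^*(\bS_{K_\eta+1,\eta})<C_1.
\end{equation}
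For $1\le k\le K_\eta$, put $\G_{k,\eta,n}=\G_n(\Theta,\C)\cap\BB(\bS_{k,\eta},2\varepsilon)$. On the event $E_{n,M}$, these sets partition $\G_n(\Theta,\C)$, and
\begin{gather}
\dist(\G_{k,\eta,n},\G_{j,\eta,n})\ge\eta,\qquad k\ne j,\label{eq:sep}\\
\XX\cap\BB(\bS_{k,\eta},2\varepsilon)\subseteq\G_{k,\eta,n}\subseteq\BB(\bS_{k,\eta},2\varepsilon).\label{eq:comp}
\end{gather}
\end{theorem}

The third theorem measures the quality of these clusters.

\begin{theorem}\label{thm:fscore}
Under the hypotheses of Theorem~\ref{thm:clusters}, on the event $E_{n,M}$,
\begin{equation}\label{eq:fbound}
\mathcal F_\eta\big(\{\G_{k,\eta,n}\}_{k=1}^{K_\eta}\big)\ge1-\mu^*(\bS_{K_\eta+1,\eta}).
\end{equation}
Suppose further that $\eta\to0$, that $\Theta$ and the integers $n,M$ vary with $\eta$ so that those hypotheses hold, and that one sample is used for each pair $(n,M)$. Then the $F$-score tends to $1$ almost surely.
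\end{theorem}

\begin{rem}
The statements in \cite{CM} assume $M\ge cn^{2\alpha}\log n$, concern one threshold at a time, and bound the failure probability by an unspecified negative power of $M$. Their requirement that $\XX$ lie in a ball of radius proportional to $n$ is contained in $n\ge C_3$. Their hypothesis $n^\alpha\mu^*(\bS_{K_\eta+1,\eta})\le c\Theta$, with $c=C_1/2$, implies the second condition in \eqref{eq:cond}. For the $F$-score they assume in addition that $\mu^*(\bS_{K_\eta+1,\eta})/\min_{k\le K_\eta}\mu^*(\bS_{k,\eta})\to0$, which we do not need.
\end{rem}

\begin{rem}
The first condition in \eqref{eq:cond} has the form $n\ge c\,\eta^{-1}\Theta^{-1/(S-\alpha)}$. This is the condition used in the proof in \cite{CM}; see Theorem~6.3 there. The statement of \cite[Theorem~3.2]{CM} has $n\ge c(\eta\Theta)^{-1}$ instead. That condition implies ours if $S\ge\alpha+1$, and it does so for every $S>\alpha$ if $\Theta$ is regarded as one of the fixed quantities on which $c$ may depend.

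If $S<\alpha+1$ and the constants are independent of $\Theta$, the exponent has to be corrected. Indeed, take two atoms as the clusters, so that $\alpha=0$ and $S<1$. Fix $\eta$, let $n=\lceil c(\eta\Theta)^{-1}\rceil$, and let $\Theta\to0$. The radius defining $\G_{k,\eta,n}$ is a constant multiple of $n^{-1}\Theta^{-1/S}$, which tends to infinity, so the two sets are eventually not disjoint. Since $\G_n(\Theta,\C)$ does not depend on $S$, one can still decompose it under the condition $n\ge c(\eta\Theta)^{-1}$ by applying Theorem~\ref{thm:clusters} with $S=\alpha+1$.
\end{rem}

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:background} records two classical facts. In Section~\ref{sec:prep} we prove one lemma about the kernel and one about the sample. The theorems are deduced in Section~\ref{sec:mainproofs}.

\subsection{Background}\label{sec:background}

\emph{Mehler's identity} states that, for $\x,\y\in\RR^q$ and complex $w$ with $|w|<1$,
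\begin{equation}\label{eq:mehler}
\sum_{\kk\in\ZZ_+^q}w^{|\kk|_1}\psi_\kk(\x)\psi_\kk(\y)
=\big(\pi(1-w^2)\big)^{-q/2}
\exp\Big(-\frac{1+w}{1-w}\,\frac{|\x-\y|_2^2}{4}-\frac{1-w}{1+w}\,\frac{|\x+\y|_2^2}{4}\Big).
\end{equation}
The series converges absolutely, and the power is the principal one. For $q=1$ and real $w$, this is a rearrangement of \cite[(6.1.13)]{AAR}. The general case follows by analytic continuation in $w$ and multiplication over the coordinates.

\emph{Chernoff's bound} states that a binomial random variable $N$ with mean $\lambda$ satisfies
\begin{equation}\label{eq:chernoff}
\mathsf{Prob}\big(N\notin[\lambda/2,2\lambda]\big)\le(e/4)^\lambda+(2/e)^{\lambda/2}\le2e^{-\lambda/8}.
\end{equation}
This follows from Markov's inequality and the bound $\mathbb E\,t^N\le e^{(t-1)\lambda}$, used with $t=2$ and $t=1/2$.

\subsection{Preparatory results}\label{sec:prep}

The first lemma gives the kernel bounds that \cite{CM} takes from \cite{ChM}.

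\begin{lemma}\label{lem:kernel}
There are $\kappa\in(0,1/2]$ and $\kappa_1,\kappa_2>0$ such that, for $n\ge1/\kappa$,
\begin{align}
\Psi_n(\x,\y)&\le\kappa_2\max(1,n|\x-\y|_\infty)^{-S}, &&\x,\y\in\RR^q,\label{eq:far}\\
\Psi_n(\x,\y)&\ge\kappa_1, &&|\x|_\infty\le\kappa n,\ \ |\x-\y|_\infty\le\kappa/n.\label{eq:near}
\end{align}
\end{lemma}

\begin{proof}
Since $H$ is constant near $0$, the function $u\mapsto e^uH(\sqrt{|u|})$ is smooth on $\RR$, and it has compact support. Write $\zeta=1+is$. By Fourier inversion, there is a Schwartz function $g$ such that
\begin{equation}\label{eq:fourier}
H(\sqrt u)=\int_\RR g(s)e^{-\zeta u}\,ds,\qquad u\ge0.
\end{equation}
Let $n\ge2$, and let $W(s)$ be $n^{-q}$ times the expression \eqref{eq:mehler} at $w=e^{-\zeta/n^2}$. Inserting \eqref{eq:fourier} with $u=|\kk|_1/n^2$ into \eqref{eq:kernel} gives
\begin{equation}\label{eq:rep}
n^{-q}\Phi_n(\x,\y)=\int_\RR g(s)W(s)\,ds.
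\end{equation}
The sum and the integral may be interchanged because $|w|<1$ does not depend on $s$.

\emph{Upper bound.} We have $|1-w^2|\ge1-|w|^2=1-e^{-2/n^2}\ge n^{-2}$ and $|1-w|\le|\zeta|/n^2$. Hence
\[
\operatorname{Re}\frac{1+w}{1-w}=\frac{1-|w|^2}{|1-w|^2}\ge\frac{n^2}{|\zeta|^2},
\qquad \operatorname{Re}\frac{1-w}{1+w}>0.
\]
Since $|\zeta|\ge1$ and $e^{-t^2/4}\le c\max(1,t)^{-S/2}$ for $t\ge0$, it follows that
\begin{equation}\label{eq:W}
|W(s)|\le\exp\Big(-\frac{n^2|\x-\y|_2^2}{4|\zeta|^2}\Big)\le c\,|\zeta|^{S/2}\max(1,n|\x-\y|_\infty)^{-S/2}.
\end{equation}
The function $|g(s)||\zeta|^{S/2}$ is integrable, so \eqref{eq:rep} gives \eqref{eq:far} after squaring.

\emph{Lower bound.} Take any sequence of triples $(n,\x,\y)$ along which
\[
\tau=\max\big(1/n,\ |\x|_\infty/n,\ n|\x-\y|_\infty\big)\to0.
\]
For fixed $s$ we have $w\to1$ and $n^2(1-w)\to\zeta$. Also $n|\x-\y|_2\to0$ and $|\x+\y|_2/n\to0$, so both terms in the exponent in \eqref{eq:mehler} tend to $0$. Therefore
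\[
W(s)\to(2\pi\zeta)^{-q/2}=(2\pi)^{-q}\int_{\RR^q}e^{-\zeta|\xi|_2^2/2}\,d\xi.
\]
By \eqref{eq:W}, $|W|\le1$. Dominated convergence in \eqref{eq:rep}, followed by Fubini's theorem and \eqref{eq:fourier}, yields
\[
n^{-q}\Phi_n(\x,\y)\to L=(2\pi)^{-q}\int_{\RR^q}H\big(|\xi|_2/\sqrt2\big)\,d\xi>0.
\]
As the sequence was arbitrary, there is $\kappa\in(0,1/2]$ such that $n^{-q}\Phi_n(\x,\y)\ge L/2$ whenever $\tau\le\kappa$. This is \eqref{eq:near} with $\kappa_1=L^2/4$.
\end{proof}

From now on $\mu^*$ is detectable. We fix $C_3$ so large that $n\ge C_3$ implies $n\ge1/\kappa$, $n\ge1/r_0$ and $\XX\subseteq\BB(\mathbf 0,\kappa n)$. We denote the empirical measure of the sample by $\nu=M^{-1}\sum_{j=1}^M\delta_{\x_j}$.

\begin{lemma}\label{lem:count}
There is $C_4>0$ such that, for $n\ge C_3$ and $M\ge C_4n^\alpha\log n$, the following holds on an event $E_{n,M}$ of probability at least $1-c(nM)^{-2}$. The sample lies in $\XX$, and
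\begin{align}
\nu(\BB(\x,\kappa/n))&\ge\tfrac12C_1(\kappa/4)^\alpha n^{-\alpha}, &&\x\in\XX,\label{eq:nulow}\\
\nu(\BB(\x,t/n))&\le2C_2(2t)^\alpha n^{-\alpha}, &&\x\in\RR^q,\ t\ge1.\label{eq:nuup}
\end{align}
\end{lemma}

\begin{proof}
Put $r=\kappa/(4n)$ and $p=C_1r^\alpha$. Choose a maximal set of points $\z_i\in\XX$ with mutual distances greater than $2r$; it is finite by compactness. Assign each point of $\XX$ to the nearest $\z_i$, breaking ties by the smallest index. This partitions $\XX$ into Borel cells $V_i$ with
\[
\XX\cap\BB(\z_i,r)\subseteq V_i\subseteq\BB(\z_i,2r).
\]
Each cell has diameter at most $\kappa/n$ and, by \eqref{eq:lower}, measure at least $p$. In particular, there are at most $1/p$ cells. Let $E_{n,M}$ be the event that the sample lies in $\XX$, which happens almost surely, and that
\[
\tfrac12\mu^*(V_i)\le\nu(V_i)\le2\mu^*(V_i)\qquad\text{for all } i.
\]

Suppose that this event occurs. For $\x\in\XX$, the ball $\BB(\x,\kappa/n)$ contains the cell of $\x$, which gives \eqref{eq:nulow}. For $\x\in\RR^q$ and $t\ge1$, every cell meeting $\BB(\x,t/n)$ lies in $\BB(\x,2t/n)$. Hence $\nu(\BB(\x,t/n))\le2\mu^*(\BB(\x,2t/n))$, and \eqref{eq:upper} gives \eqref{eq:nuup}.

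By \eqref{eq:chernoff}, the event fails with probability at most $(2/p)e^{-Mp/8}$. Since $\log(n/p)\le c\log n$, we can choose $C_4$ so that $Mp\ge48\log(n/p)$. Then $e^{-Mp/16}$ is at most $(p/n)^3$, and it is also at most $c(Mp)^{-2}$. Multiplying these two bounds shows that $(2/p)e^{-Mp/8}\le c(nM)^{-2}$.
\end{proof}

\subsection{Proofs of the main theorems}\label{sec:mainproofs}

We work on the event $E_{n,M}$ of Lemma~\ref{lem:count}, which does not depend on $\Theta$ or $\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:support}]
Put $f(\x)=n^\alpha\int\Psi_n(\x,\y)\,d\nu(\y)$ and $f^*=\max_kf(\x_k)$, so that $\G_n(\Theta,\C)=\{f\ge\Theta f^*\}$. By \eqref{eq:near} and \eqref{eq:nulow},
\begin{equation}\label{eq:flow}
f(\x)\ge a,\qquad\x\in\XX,
\end{equation}
where $a=\frac12\kappa_1C_1(\kappa/4)^\alpha$.

Now let $\x\in\RR^q$ and $D=\max(1,n\,\dist(\x,\XX))$. For $\y\in\XX$,
\[
\max(1,n|\x-\y|_\infty)^{-S}=S\int_D^\infty\mathbf 1_{\BB(\x,t/n)}(\y)\,t^{-S-1}\,dt.
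\]
Integrating with respect to $\nu$ and using \eqref{eq:far} and \eqref{eq:nuup}, we obtain
\begin{equation}\label{eq:fup}
f(\x)\le\kappa_2Sn^\alpha\int_D^\infty\nu(\BB(\x,t/n))\,t^{-S-1}\,dt\le AD^{\alpha-S},
\end{equation}
where $A=2^{\alpha+1}\kappa_2C_2S/(S-\alpha)$.

Since the sample lies in $\XX$, \eqref{eq:flow} and \eqref{eq:fup} show that $a\le f^*\le A$. Let $C^*=\min(1,a/A)$ and $0<\Theta\le C^*$. If $\x\in\XX$, then $f(\x)\ge a\ge\Theta f^*$, so $\x\in\G_n(\Theta,\C)$. If $\x\in\G_n(\Theta,\C)$, then $\Theta a\le f(\x)\le AD^{\alpha-S}$, so $n\,\dist(\x,\XX)\le D\le(C^*\Theta)^{-1/(S-\alpha)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clusters}]
Let $\x\in\G_n(\Theta,\C)$. By \eqref{eq:support}, there is $\y\in\XX$ with $|\x-\y|_\infty\le\varepsilon$. By \eqref{eq:lower} and \eqref{eq:cond},
\[
\mu^*(\BB(\y,1/n))\ge C_1n^{-\alpha}>\mu^*(\bS_{K_\eta+1,\eta}),
\]
so $\BB(\y,1/n)$ meets $\bS_{k,\eta}$ for some $k\le K_\eta$. Since $1/n\le\varepsilon$, we get $\x\in\BB(\bS_{k,\eta},2\varepsilon)$. Thus the sets $\G_{k,\eta,n}$ cover $\G_n(\Theta,\C)$. By \eqref{eq:fine}, their mutual distances are at least $2\eta-4\varepsilon\ge\eta$, which proves \eqref{eq:sep} and disjointness. Finally, \eqref{eq:comp} follows from their definition and the inclusion $\XX\subseteq\G_n(\Theta,\C)$.
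\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fscore}]
For $k\le K_\eta$, put $u_k=\mu^*(\G_{k,\eta,n})$ and $v_k=\mu^*(\bS_{k,\eta})$. By \eqref{eq:comp} we have $u_k>0$ and $\bS_{k,\eta}\subseteq\G_{k,\eta,n}$. Hence $u_k\ge v_k$, and
\[
u_kF_\eta(\G_{k,\eta,n})\ge\frac{2u_kv_k}{u_k+v_k}\ge v_k.
\]
The sets $\G_{k,\eta,n}$ cover $\XX$, so the denominator of $\mathcal F_\eta$ in \eqref{eq:fscore} equals $1$. Summing over $k$ gives \eqref{eq:fbound}.

Since $\sum_{n,M\ge1}(nM)^{-2}<\infty$, almost surely only finitely many of the events $E_{n,M}$ fail. By \eqref{eq:cond}, $n\ge4/\eta\to\infty$. So almost surely \eqref{eq:fbound} holds for all sufficiently small $\eta$, and its right side tends to $1$ by \eqref{eq:fine}.
\end{proof}

\begin{rem}\label{rem:other}
After Lemma~\ref{lem:kernel}, we used only the metric of $\RR^q$, the nonnegativity of $\Psi_n$, the bound \eqref{eq:far}, and the bound \eqref{eq:near} for $\x\in\XX$. The same proofs therefore work on a compact metric space with metric $\rho$ and diameter at most $\pi$, for the normalized kernel of \cite{MO},
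\[
\Psi_n(x,y)=n^{-2}\Big(\sum_{|k|<n}H(|k|/n)\cos\big(k\rho(x,y)\big)\Big)^2.
\]
In that case \eqref{eq:far} is the standard trigonometric localization estimate recalled in \cite[Section~4]{MO}. The lower bound holds because every cosine is at least $1/2$ when $\rho(x,y)\le1/n$.
\end{rem}

\section{Conclusions}

The guarantees for cautious active clustering follow from two kernel bounds and from the event that each cell of one partition receives its expected share of the sample, up to a factor of two. Both kernel bounds come from the formula \eqref{eq:rep}. Once the support has been located, the separation of the clusters and the bound on the $F$-score require no further estimate of the kernel or of the sample.

\end{document}
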